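# Matérn Regression on Bounded Domains: A Third Lengthscale and a Six-Term Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanz-Alonso showed that the risk of optimally tuned Matérn kernel ridge regression on the torus is the largest of four terms, provided the target is at most twice as smooth as the kernel. Two terms involve the target lengthscale $\ell$, and two involve the kernel lengthscale $\rho$. We determine the risk up to constants on the torus and on every bounded Lipschitz domain, for all target and kernel orders $\beta,\tau>d/2$, uniformly in $0<\ell\le1$ and $\rho>0$. A boundary couples the two lengthscales through a third, $(\rho^{2\tau}\ell)^{1/(2\tau+1)}$, and the oracle then has six terms. The usable smoothness drops from $2\tau$ to $\tau+1/2$, with an exact logarithmic loss at the threshold. The bounds hold for every sufficiently fine quasi-uniform design and include interpolation. The only exception is the exponential kernel on an interval, for which we show that the formula can fail. We also treat clustered designs and data-driven tuning.

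## 1. Introduction

A convergence rate says little about a given sample until one knows how its constants depend on the spatial scales of the problem. For Matérn kernel ridge regression (KRR), these are the design spacing $h$, the target lengthscale $\ell$, and the kernel lengthscale $\rho$. Sanz-Alonso [12] made this dependence explicit on the torus. With $N$ observations, amplitude $A$, and noise level $\sigma$, write

$$\mathsf I_s:=A^2Ns^d/\sigma^2$$

for the information at scale $s$. For target order $\beta$ and kernel order $\tau$ with $\beta\le2\tau$, and for $\ell,\rho\le1$, Theorem 3.4 of [12] gives the oracle risk

$$\frac{R_\rho^{\rm or}}{A^2}\asymp1\wedge\max\Big\{(h/\ell)^{2\beta},\ (h/\rho)^{4\tau},\ \mathsf I_\ell^{-\frac{2\beta}{2\beta+d}},\ \mathsf I_\rho^{-\frac{4\tau}{4\tau+d}}\Big\}.\tag{1.1}$$

No term contains both lengthscales. Bounded domains, the range $\beta>2\tau$, designs that are not quasi-uniform, and data-driven tuning are outside the scope of [12].

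In most applications, the Euclidean Matérn kernel is fitted to data from a bounded region. We show that (1.1) is then incomplete, even when $\beta=\tau$. The design and the information must also be measured at the *boundary lengthscale*

$$\ell_\partial:=(\rho^{2\tau}\ell)^{1/(2\tau+1)},$$

which contributes the terms

$$(h/\ell_\partial)^{2\tau+1}\qquad\text{and}\qquad \mathsf I_{\ell_\partial}^{-(2\tau+1)/(2\tau+1+d)}.$$

When $\beta>1$, these can exceed all four terms of (1.1) by a polynomial factor. Some short kernels that have minimax order on the torus therefore lose it on every bounded Lipschitz domain. Long kernels remain harmless, even when they are much longer than the domain.

### 1.1. Contributions and proof ideas

Theorem 3.1 characterizes the risk at a fixed ridge parameter. Theorem 3.2 optimizes it and contains (1.1) as a special case. Corollary 3.3 identifies the kernels that attain minimax order. Propositions 3.4 and 3.5 cover clustered designs and tuning by Mallows' criterion.

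On a domain, the fit approximates the minimum-norm extension $U$ of the target. We show that translating $U$ by $y$ changes it by at most order $|y|$ in squared kernel norm, with explicit dependence on both lengthscales. This gives the upper bounds.

For the lower bounds, we slide a bump across the boundary. At some position, the translation energy of its extension is approximately a nonzero *linear* function of $y$ on a cone. For a combination of separated kernel translates, the leading nonpolynomial part of this energy is *radial*. The two behaviors are incompatible unless $d=\tau=1$. This argument needs no smoothness of the boundary beyond the Lipschitz condition, and it allows design points on the boundary.

### 1.2. Relation to prior work

The model, the information levels, and the effective resolution come from [12]. So do two ideas in our proofs: truncating the target at the effective resolution, and bounding the variance below by counting directions that the fit reproduces. Passing to $\beta>2\tau$ on the torus is the easy part of our extension.

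At fixed scale, the gain of half an order has classical precedents. Rice and Rosenblatt [11] showed that boundary effects dominate the bias of cubic smoothing splines. Johnson [6, 7] obtained the $L^2$ order $m+1/2$ for surface splines of integer order $m$ on smooth domains, using regularity of the minimum-norm extension. His converse [5] concerns a ball and centers kept away from its boundary; see also Hangelbroek [4].

For Sobolev kernels, [8, 17, 18] describe superconvergence and the role of the shape parameter through power spaces, whose boundary conditions are generally implicit. Saturation of KRR at fixed scale is studied in [10]. These works do not give a risk formula uniform in $\ell$ and $\rho$. Such a formula, and in particular the scale $\ell_\partial$, is our main contribution.

Our regularity argument adapts Savaré's method of localized translations [13], which Borthagaray and Nochetto [3] extended to the fractional Laplacian. Differentiating the energy of a sliding bump is in the spirit of the Rellich and Hadamard identities. The source estimate (4.5) is Schaback's doubling argument [14].

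### 1.3. Organization

Section 2 sets up the problem, and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses limitations. Three auxiliary lemmas are proved in the supplement.

## 2. Model and assumptions

### 2.1. Observations and Matérn regression

We consider two geometries:

- In the *periodic case*, $M=\Omega=\mathbb T^d$.
- In the *bounded case*, $M=\mathbb R^d$ and $\Omega$ is a bounded, connected, open set with Lipschitz boundary.

At points $X=\{x_1,\dots,x_N\}\subset\overline\Omega$, we observe

$$Y_i=f(x_i)+\xi_i,\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2).$$

Write $\|\cdot\|$ and $\|\cdot\|_\Omega$ for the norms of $L^2(M)$ and $L^2(\Omega)$. Put $\|Y\|_N^2=N^{-1}\sum_iY_i^2$, and use the same notation for sampled functions. For $p\ge0$, let

$$\|u\|_{p,\ell}:=\|(1-\ell^2\Delta)^{p/2}u\|,\qquad |u|_p:=\|(-\Delta)^{p/2}u\|.$$

For $\tau>d/2$ and $\rho>0$, the Matérn kernel is the convolution kernel of $\rho^d(1-\rho^2\Delta)^{-\tau}$ on $M$. The KRR estimator is

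$$\widehat f_{\lambda,\rho}\in\arg\min_{g\in H^\tau(M)}\big\{\|Y-g\|_N^2+\lambda\rho^{-d}\|g\|_{\tau,\rho}^2\big\}.$$

At $\lambda=0$ we take the minimizer of least kernel norm. The ridge scale and the effective resolution are

$$t:=\rho(\lambda/\rho^d)^{1/(2\tau)},\qquad r:=h\vee t,$$

where $h:=\sup_{x\in\Omega}\operatorname{dist}(x,X)$ is the fill distance.

### 2.2. Target class and design geometry

For $\beta>d/2$, $A>0$, and $0<\ell\le1$, let

$$\mathcal F_\beta(A,\ell):=\{f\in H^\beta(M):\|f\|_{\beta,\ell}\le A\}.$$

Only restrictions to $\overline\Omega$ matter, and no boundary condition is imposed. Define

$$R(\lambda):=\sup_{f\in\mathcal F_\beta(A,\ell)}\mathbb E_f\|\widehat f_{\lambda,\rho}-f\|_\Omega^2,\qquad R_\rho^{\rm or}:=A^2\wedge\inf_{\lambda\ge0}R(\lambda).$$

Let $R^\star$ be the minimax risk over all estimators for the same class and loss.

Except in Proposition 3.4, the design is quasi-uniform: its points are at mutual distance at least $2q$, where $q:=h/\bar\gamma$ and $\bar\gamma\ge1$ is fixed. Thus $N\asymp h^{-d}$. Constants depend only on $d,\beta,\tau,\bar\gamma,\Omega$, and on auxiliary Sobolev orders or cutoffs where these occur.

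## 3. Main results

We first describe the risk at a given ridge parameter. We then optimize it and compare the result with the minimax risk.

### 3.1. The fixed-ridge risk

Set $\bar\beta:=\beta\wedge2\tau$ in the periodic case and $\bar\beta:=\beta\wedge(\tau+\frac12)$ in the bounded case. Let $\iota=1$ in the bounded case with $\beta=\tau+\frac12$, and $\iota=0$ otherwise. Define the increasing functions

$$\omega(x):=x^{2\bar\beta}\log^\iota(\mathrm e+1/x)$$

and

$$\mathsf B(r):=\begin{cases}\omega(r/\ell)+(r/\rho)^{4\tau}&\text{in the periodic case},\\[2pt] \omega(r/\ell)+(r/\rho)^{4\tau}+(r/\rho)^{2\tau}(r/\ell)&\text{in the bounded case}.\end{cases}$$

The last summand equals $(r/\ell_\partial)^{2\tau+1}$.

**Theorem 3.1 (Fixed-ridge risk).** *Let $\beta,\tau>d/2$. In the bounded case, assume $(d,\tau)\ne(1,1)$. There are $h_0,c_0>0$ such that the following holds for all $h\le h_0$, $0<\ell\le1$, $\rho>0$, and $\lambda,\sigma\ge0$. If $r\le c_0(\ell\wedge\rho)$, then*

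$$R(\lambda)\asymp A^2\,\mathsf B(r)+\frac{\sigma^2}{Nr^d}.\tag{3.1}$$

*Otherwise, $R(\lambda)\gtrsim A^2$.*

For $\lambda=\sigma=0$, (3.1) gives the worst-case squared interpolation error. Remark 4.11 shows that the excluded case is a real exception.

### 3.2. The six-term KRR oracle

Each lengthscale has a geometric term and a statistical term. The statistical terms are zero when $\sigma=0$.

| Scale | Geometric term | Statistical term |
|---|---|---|
| Target | $\mathsf G_\ell=\omega(h/\ell)$ | $\mathsf S_\ell=\mathsf I_\ell^{-2\bar\beta/(2\bar\beta+d)}\log^{\iota d/(2\bar\beta+d)}(\mathrm e+\mathsf I_\ell)$ |
| Kernel | $\mathsf G_\rho=(h/\rho)^{4\tau}$ | $\mathsf S_\rho=\mathsf I_\rho^{-4\tau/(4\tau+d)}$ |
| Boundary | $\mathsf G_\partial=(h/\ell_\partial)^{2\tau+1}$ | $\mathsf S_\partial=\mathsf I_{\ell_\partial}^{-(2\tau+1)/(2\tau+1+d)}$ |

**Theorem 3.2 (Six-term oracle).** *Under the assumptions of Theorem 3.1, in the bounded case,*

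$$R_\rho^{\rm or}\asymp A^2\big[1\wedge\max\{\mathsf G_\ell,\mathsf G_\rho,\mathsf G_\partial,\mathsf S_\ell,\mathsf S_\rho,\mathsf S_\partial\}\big].\tag{3.2}$$

*In the periodic case, the same formula holds without $\mathsf G_\partial$ and $\mathsf S_\partial$.*

**Origin of the boundary terms.** The following picture is not used in the proofs. Suppose $\rho\ll\ell$. Outside $\Omega$, the fit decays over a distance $\rho$, however slowly the target varies. It starts to bend inside $\Omega$, making a relative error $(r/\rho)^\tau$ in a layer of width $r$. A target of lengthscale $\ell$ can place a fraction $r/\ell$ of its squared norm in that layer.

**Corollary 3.3 (Minimax comparison).** *Put $x_\star:=1\wedge\max\{h/\ell,\mathsf I_\ell^{-1/(2\beta+d)}\}$. Under the assumptions of Theorem 3.1, $R^\star\asymp A^2x_\star^{2\beta}$. Along any sequence of problems with $x_\star\to0$, we have $R_\rho^{\rm or}\asymp R^\star$ if and only if*

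$$\begin{aligned}&\beta\le2\tau\ \text{ and }\ \rho\gtrsim\ell\,x_\star^{1-\beta/(2\tau)}&&\text{in the periodic case},\\ &\beta<\tau+\tfrac12\ \text{ and }\ \rho\gtrsim\ell\,x_\star^{1-\max\{\beta,\,2\beta-1\}/(2\tau)}&&\text{in the bounded case}.\end{aligned}$$

For example, take $\beta=\tau=2$ and $\sigma=0$. The torus requires $\rho\gtrsim h^{1/2}\ell^{1/2}$, whereas a bounded domain requires $\rho\gtrsim h^{1/4}\ell^{3/4}$. At the first threshold, the risk is of order $A^2(h/\ell)^4$ on the torus and $A^2(h/\ell)^3$ on a bounded domain.

### 3.3. Clustered designs and data-driven tuning

Call a design, possibly with repeated points, *balanced at scale $h$* if

$$\gamma_0^{-1}Nh^d\le\#\{i:\operatorname{dist}(x_i,x)\le h\}\le\gamma_0Nh^d\qquad\text{for all }x\in\overline\Omega.\tag{3.3}$$

Quasi-uniform designs are balanced at their fill distance. Independent points with density bounded above and below are balanced at scale $C(\log N/N)^{1/d}$ with probability at least $1-1/N$, by Chernoff's bound on an $h/2$-net.

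**Proposition 3.4 (Designs without separation).** *Let $X$ be balanced at a scale $h\le h_0$, and use this $h$ in place of the fill distance. Then Theorem 3.1 holds whenever $t\ge h$. If $h\le c_0(\ell\wedge\rho)$ and $A^2\mathsf B(h)\le\sigma^2/(Nh^d)$, then Theorem 3.2 also holds. Here $(d,\tau)=(1,1)$ is allowed, and constants depend on $\gamma_0$ in place of $\bar\gamma$.*

Let $S_\lambda$ be the matrix mapping $Y$ to the fitted values. Let $\Lambda$ consist of the ridge parameters with $t\in\{h,2h,4h,\dots\}\cap(0,1]$, together with $\lambda=\infty$ for the zero estimator. Choose $\widehat\lambda\in\Lambda$ to minimize Mallows' criterion $|Y-S_\lambda Y|^2+2\sigma^2\operatorname{tr}S_\lambda$.

**Proposition 3.5 (Data-driven ridge).** *Under the assumptions of Theorem 3.1, if $h\le c_0(\ell\wedge\rho)$ and $\mathsf I_\ell\ge1$, then*

$$\sup_{f\in\mathcal F_\beta(A,\ell)}\mathbb E_f\|\widehat f_{\widehat\lambda,\rho}-f\|_\Omega^2\lesssim R_\rho^{\rm or}.$$

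Since $\mathsf B(r)\asymp\omega(r/\ell)$ for $r\le\ell\le\rho$, any choice $\rho\ge1$ then attains the order of $\inf_\rho R_\rho^{\rm or}$ without knowledge of $A$, $\ell$, or $\beta$.

## 4. Proofs of the main results

The terms of (3.1) are obtained as follows.

| Term | Upper bound | Lower bound |
|---|---|---|
| Variance | pointwise stability | reproduced bumps |
| Interior bias | source estimate | interior sources |
| Boundary bias | translation energy | sliding bump; test measure |
| Critical logarithm | dyadic summation | superposed boundary layers |

Throughout, $h\le h_0$. The constants $h_0$ and $c_0$ are decreased finitely many times. A *bump at scale $\epsilon$* is a translate of $\epsilon^{-d/2}\varphi_0(\cdot/\epsilon)$, where $\varphi_0\in C_c^\infty(B(0,1))$ is fixed and $\|\varphi_0\|=1$. We estimate Sobolev seminorms of such functions, and of their disjoint sums, by differentiation at integer orders and by interpolation otherwise.

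### 4.1. Preliminary estimates

Let $k$ denote angular frequency, and use the unitary Fourier transform. Set

$$m(k):=(\rho^{-2}+|k|^2)^{1/2},\qquad L:=(\rho^{-2}-\Delta)^\tau,\qquad a(u,v):=\langle Lu,v\rangle.$$

Then $\|u\|_a:=a(u,u)^{1/2}\asymp\rho^{-\tau}\|u\|+|u|_\tau$, and the KRR penalty is $t^{2\tau}\|g\|_a^2$. Write $\|u\|_*:=\|u\|_a+\|u\|_\Omega$ and $T_yu:=u(\cdot-y)$.

The next two lemmas are proved in the supplement.

**Lemma 4.1 (Extension and sampling).** *There is a linear map $u\mapsto\tilde u$, with $\tilde u=u$ on $\Omega$, such that for $p>0$ and $u\in H^p(M)$,*

$$\|\tilde u\|\lesssim\|u\|_\Omega,\qquad|\tilde u|_p\lesssim|u|_p+\|u\|_\Omega.\tag{4.1}$$

*If $p>d/2$ and (3.3) holds, then*

$$\|u\|_N\lesssim\|u\|+h^p|u|_p,\qquad\|u\|_\Omega\lesssim\|u\|_N+h^p|u|_p.\tag{4.2}$$

**Lemma 4.2 (Localization).** *In the bounded case, suppose that $\chi$ or $1-\chi$ belongs to $C_c^\infty(\mathbb R^d)$. Uniformly in $\rho>0$, for $u,w\in H^\tau$, $|y|\le1$, and $v=w-T_yw$,*

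$$\|\chi u\|_*\lesssim\|u\|_*,\qquad|a(\chi u,v)-a(u,\chi v)|\lesssim|y|\,\|u\|_*\|w\|_*.\tag{4.3}$$

Write $QY$ for the fit to data $Y$, and $QF$ for the fit to the samples of a function $F$. Put

$$[v]^2:=\|v\|_a^2+t^{-2\tau}\|v\|_N^2.$$

When $t=0$, we allow only functions $v$ vanishing on $X$ and omit the second term.

For $F\in H^\tau$ and $u=F-QF$, the normal equations say that $a(F,v)$ is the inner product of $u$ and $v$ associated with $[\,\cdot\,]$. Together with (4.2), this gives

$$[u]^2=a(F,u),\qquad a(F,v)\le[u][v],\qquad\|u\|_\Omega+\|u\|_N\lesssim r^\tau[u].\tag{4.4}$$

In particular, $\|u\|_\Omega\lesssim r^\tau\|F\|_a$. If $LF\in L^2$ vanishes outside $\Omega$, then

$$[u]^2\le\|LF\|\,\|u\|_\Omega,\qquad\text{hence}\qquad\|u\|_\Omega+\|u\|_N\lesssim r^{2\tau}\|LF\|.\tag{4.5}$$

Fix $\zeta\in C_c^\infty(B(0,1))$ with $0\le\zeta\le1$ and $\zeta(0)=1$. For $\alpha\in\mathbb R^N$ and $h\le\rho$, the function $v_\alpha:=\sum_i\alpha_i\zeta(2(\cdot-x_i)/q)$ satisfies

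$$v_\alpha|_X=\alpha,\qquad\|v_\alpha\|_a\lesssim h^{d/2-\tau}|\alpha|\asymp h^{-\tau}\|\alpha\|_N.\tag{4.6}$$

**Lemma 4.3 (Stability and variance).** *If $r\le c_0(\rho\wedge1)$, then*

$$\|QY\|_\Omega+\|QY\|_N\lesssim\|Y\|_N\tag{4.7}$$

*and*

$$\mathbb E\|Q\xi\|_\Omega^2\asymp\frac{\sigma^2}{Nr^d},\qquad\mathbb E\|Q\xi\|_N^2\lesssim\frac{\sigma^2}{Nr^d}.$$

*Proof.* Let $g=QY$. Comparing the objective at $g$ and at $0$ gives $\|g\|_N\le2\|Y\|_N$. We also have $\|g\|_a\lesssim r^{-\tau}\|Y\|_N$, by comparison with $0$ if $t\ge h$ and with $v_Y$ if $t<h$. Now (4.2) proves (4.7).

The scaled Sobolev inequality and (4.1) give

$$\sup_{\overline\Omega}|g|\lesssim r^{-d/2}(\|\tilde g\|+r^\tau|\tilde g|_\tau)\lesssim r^{-d/2}\|Y\|_N.$$

Writing $g(x)=\sum_iw_i(x)Y_i$, we obtain $N\sum_iw_i(x)^2\lesssim r^{-d}$ on $\overline\Omega$. This proves both upper bounds on the variance.

For the lower bound, take order $(Kr)^{-d}$ bumps $\varphi_j$ at scale $Kr$ with disjoint supports in $\Omega$. By (4.4),

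$$\|\varphi_j-Q\varphi_j\|_\Omega\lesssim(r/\rho)^\tau+K^{-\tau}.$$

Choose $K$ large and then $c_0$ small, so that $\|Q\varphi_j\|_\Omega\ge1/2$. The vectors $\varphi_j|_X$ are orthogonal, and $\|\varphi_j\|_N\lesssim1$ by (4.2). Thus $Q:(\mathbb R^N,\|\cdot\|_N)\to L^2(\Omega)$ satisfies $\|Q\|_{\rm HS}^2\gtrsim r^{-d}$. Finally, $\mathbb E\|Q\xi\|_\Omega^2=(\sigma^2/N)\|Q\|_{\rm HS}^2$. ∎

Since $Q$ is linear and the noise is centered,

$$R(\lambda)=A^2\mathcal B^2+\mathbb E\|Q\xi\|_\Omega^2,\qquad\mathcal B:=\sup_{\|f\|_{\beta,\ell}\le1}\|f-Qf\|_\Omega.$$

It remains to estimate $\mathcal B$.

### 4.2. Proof of the bias upper bound

In the bounded case, let $\Pi$ be the $a$-orthogonal projection onto

$$Z:=\{v\in H^\tau(\mathbb R^d):v=0\text{ on }\Omega\}.$$

Given $f\in H^{\tau+1}$, write $z=\Pi f$ and $U=f-z$. Then $U=f$ on $\overline\Omega$, so $QU=Qf$. Also $a(U,v)=0$ for all $v\in Z$. Define

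$$D_v(y):=\|v-T_yv\|_a^2,\qquad\mathsf n_s(f):=\|f\|+\|f\|_a+s\|\nabla f\|_a.$$

The function $D_v^{1/2}$ is even and subadditive in $y$. Let $P_\epsilon$ be the Fourier projection onto $|k|>1/\epsilon$.

**Lemma 4.4 (Half a derivative, uniformly in scale).** *In the bounded case, let $0<s\le1$ and $\mathsf n_s(f)\lesssim1$. For all $y$, all $\epsilon>0$, and fixed $p>1$,*

$$D_U(y)\lesssim\frac{|y|}s,\qquad\|P_\epsilon U\|_a^2\lesssim\frac\epsilon s,\qquad\int_{|k|\le1/\epsilon}|k|^pm^{2\tau}|\widehat U|^2\lesssim\frac{\epsilon^{1-p}}s.\tag{4.8}$$

*Put $\Theta(\epsilon):=(\epsilon/\rho)^\tau+(\epsilon/s)^{1/2}$. For $\epsilon\le\rho\wedge1$ and $u\in H^\tau$,*

$$|a(U,u)|\lesssim\epsilon^{-\tau}\Theta(\epsilon)\|u\|_\Omega+(\epsilon/s)^{1/2}\|u\|_a.\tag{4.9}$$

*Proof.* Choose finitely many $\chi_1,\chi_2,\ldots\in C_c^\infty$, subordinate to Lipschitz charts, whose sum is one near $\partial\Omega$. Put $\chi_0=1-\sum_{j\ge1}\chi_j$. There are $\delta_0\in(0,1]$ and open circular cones $\mathcal C_j$, of half-angle less than $\pi/2$, such that

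$$x\in\operatorname{supp}\chi_j\setminus\Omega,\quad y\in\mathcal C_j,\quad|y|\le\delta_0\quad\Longrightarrow\quad x+y\notin\Omega.$$

For $j\ge1$, the axis is the outward vertical direction of the chart. For $j=0$, any cone works. For later use, arrange that $\chi_1=1$ and all other $\chi_j$ vanish on a ball $B(x_*,\delta_0)$ with $x_*\in\partial\Omega$.

Put $z_j=\chi_jz$. We have $\|U\|_*+\|z_j\|_*\lesssim1$. For $y\in\mathcal C_j$ with $|y|\le\delta_0$, the function $v=z_j-T_yz_j$ lies in $Z$. Hence $a(U,\chi_jv)=0$, and (4.3) gives $a(\chi_jU,v)=O(|y|)$.

Translation invariance gives $D_{z_j}(y)=2a(z_j,v)$. Substituting $z_j=\chi_jf-\chi_jU$ in the first argument, we obtain

$$D_{z_j}(y)=2a\big(\chi_jf-T_{-y}(\chi_jf),\,z_j\big)+O(|y|).\tag{4.10}$$

By (4.3), $\|\nabla(\chi_jf)\|_a\lesssim1/s$. Thus $D_{z_j}(y)\lesssim|y|/s$ on the truncated cone.

Every vector $y$ is a difference of two vectors in $\mathcal C_j$ of length $O(|y|)$. Subadditivity therefore extends the bound to all small $y$. For the remaining $y$, it follows from $D_{z_j}\lesssim1$. Since $D_f(y)\lesssim1\wedge(|y|/s)^2$, the first estimate in (4.8) follows.

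Next,

$$D_U(y)=2\int(1-\cos k\cdot y)\,m^{2\tau}|\widehat U|^2\,dk.$$

Averaging over $|y|\le\epsilon$ gives the second estimate. Summing the second over dyadic shells gives the third.

Finally, $u-\tilde u\in Z$, so

$$|a(U,u)|=|a(U,\tilde u)|\le\|L(I-P_\epsilon)U\|\,\|\tilde u\|+\|P_\epsilon U\|_a\|\tilde u\|_a.$$

By (4.8) with $p=2\tau>1$, we have $\|L(I-P_\epsilon)U\|^2\lesssim\rho^{-2\tau}+\epsilon^{1-2\tau}/s$. By (4.1), $\|\tilde u\|\lesssim\|u\|_\Omega$ and $\|\tilde u\|_a\lesssim\epsilon^{-\tau}\|u\|_\Omega+\|u\|_a$. These bounds prove (4.9). ∎

**Lemma 4.5 (Bias upper bound).** *In both geometries, if $r\le c_0(\ell\wedge\rho)$ and $\|f\|_{\beta,\ell}\le1$, then*

$$\|f-Qf\|_\Omega^2+\|f-Qf\|_N^2\lesssim\mathsf B(r).$$

*Proof.* Each error estimate below holds in both norms. Put $J=\lfloor\log_2(\ell/r)\rfloor$ and $s_j=2^{-j}\ell$. Decompose $f=\sum_{j=0}^Jf_j+f_\infty$, where $f_0$ has frequencies $|k|\le1/\ell$, and $f_j$ has frequencies $1/s_{j-1}<|k|\le1/s_j$. Then $\sum_j4^{j\beta}\|f_j\|^2\lesssim1$.

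By (4.2), $\|f_\infty\|+\|f_\infty\|_N\lesssim(r/\ell)^\beta$. By (4.7), the error for $f_\infty$ obeys the same bound.

In the periodic case, apply (4.5) to $F=f-f_\infty$. This function has frequencies $|k|\le1/r$, so

$$r^{2\tau}\|LF\|\lesssim(r/\rho)^{2\tau}+(r/\ell)^{\beta\wedge2\tau},$$

which proves the claim.

In the bounded case, first consider a function as in Lemma 4.4, and let $u=U-QU$. By (4.4) and (4.9) with $\epsilon=r$, we have $[u]^2\lesssim\Theta(r)[u]$. Its error is therefore $\lesssim r^\tau\Theta(r)$.

Now $\mathsf n_{s_j}(f_j)\lesssim(\rho^{-\tau}+s_j^{-\tau})\|f_j\|$. By homogeneity, the error for $f_j$ is at most a constant times

$$\big[(r/\rho)^\tau+(r/s_j)^{1/2}\big]\big[(r/\rho)^\tau+(r/s_j)^\tau\big]\|f_j\|.$$

Since $r\le s_j$ and $\tau>1/2$, Cauchy–Schwarz bounds the squared error for $\sum_jf_j$ by a constant times

$$\sum_{j=0}^J4^{-j\beta}\Big[(r/\rho)^{4\tau}+(r/\rho)^{2\tau}\,2^jr/\ell+(2^jr/\ell)^{2\tau+1}\Big].$$

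The first two series converge because $2\beta>1$. The third is $\lesssim\omega(r/\ell)$. When $\beta=\tau+1/2$, it consists of $J+1$ equal terms. ∎

### 4.3. Proof of the interior lower bounds

**Lemma 4.6 (Interior sources).** *In both geometries, there is $\epsilon_0>0$ such that, for every $\lambda\ge0$ and $0<\epsilon\le\epsilon_0\ell$,*

$$\mathcal B\gtrsim(\epsilon/\ell)^\beta\Big(1\wedge\frac r{\rho\wedge\epsilon}\Big)^{2\tau}.$$

*Proof.* Fix a ball $B(x_0,2\epsilon_0)\subset\Omega$ with $\epsilon_0<1/4$, and an integer $n\ge\tau$. Let $\varphi$ be a bump at scale $\epsilon$ whose center, chosen below, lies in $B(x_0,\epsilon_0)$. Let $\psi$ be the multiple of $(-\epsilon^2\Delta)^n\varphi$ with $\|\psi\|=1$, and put $F=L^{-1}\psi$. Since

$$m^{-2\tau}|\epsilon k|^{2n}\le(\rho\wedge\epsilon)^{2\tau}(1+|\epsilon k|^2)^n,$$

we have $\|F\|_{\beta,\ell}\lesssim(\ell/\epsilon)^\beta(\rho\wedge\epsilon)^{2\tau}$.

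We next find $v$ with

$$\langle\psi,v\rangle\ge\tfrac12,\qquad[v]\lesssim(r\wedge\rho\wedge\epsilon)^{-\tau}.$$

Suppose $t\ge h$. The integral of $\|\psi\|_N^2$ over all possible centers is at most one. Choose a center for which $\|\psi\|_N\lesssim1$, and take $v=\psi$.

Suppose $t<h$. Put $\chi=\sum_i\zeta((\cdot-x_i)/(\kappa q))$, so that $\int\chi\lesssim\kappa^d$. For a small fixed $\kappa$, averaging gives a center with $\int\chi\psi^2\le1/2$. Take $v=(1-\chi)\psi$. It vanishes on $X$, and $|v|_\tau\lesssim(h\wedge\epsilon)^{-\tau}$.

In both cases, (4.4) and (4.5) give, for $u=F-QF$,

$$\|u\|_\Omega\ge[u]^2\ge\langle\psi,v\rangle^2/[v]^2\gtrsim(r\wedge\rho\wedge\epsilon)^{2\tau}.$$

Dividing by $\|F\|_{\beta,\ell}$ proves the lemma. ∎

Taking $\epsilon=\epsilon_0\ell$ shows that $\mathcal B\gtrsim1$ when $r>c_0(\ell\wedge\rho)$. When $r\le c_0(\ell\wedge\rho)$, this choice and $\epsilon=\epsilon_0r$ give

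$$\mathcal B^2\gtrsim(r/\rho)^{4\tau}+(r/\ell)^{4\tau}+(r/\ell)^{2\beta}.\tag{4.11}$$

This settles the periodic case.

### 4.4. Proof of the boundary lower bounds

We now work in the bounded case. Retain $x_*$ and the partition from Lemma 4.4. Write $\mathcal C=\mathcal C_1$, and let $e$ be its unit axis.

**Lemma 4.7 (Sliding bump).** *There are $c_1,C_1,\delta_1>0$ with the following property. For $0<s\le\delta\le\delta_1$ and $\rho>0$, there are $f\in C_c^\infty$ and $b\in\mathbb R^d$ such that*

$$\mathsf n_s(f)\lesssim1,\qquad\|f\|_{p,s}\lesssim(\rho\wedge s)^\tau\ \text{ for each fixed }p,\qquad b\cdot e\ge c_1/s,$$

*and*

$$|D_U(y)-b\cdot y|\le C_1\delta^{1/2}|y|/s\qquad\text{for }y\in\mathcal C,\ |y|\le\delta s.\tag{4.12}$$

*Proof.* Take $3\delta_1\le\delta_0$. By the Lipschitz condition, after decreasing $\delta_1$, there is a fixed $\kappa\in(0,1)$ such that

$$B(x_*-se,\kappa s)\subset\Omega,\qquad B(x_*+se,\kappa s)\cap\Omega=\emptyset.$$

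For $|\theta|\le s$, let $f_\theta$ be the bump at scale $\kappa s$ centered at $x_*+\theta e$, rescaled so that $\|f_\theta\|_a=1$. It satisfies the stated norm bounds.

Put $\phi(\theta)=\|\Pi f_\theta\|_a^2$. Since $f_s\in Z$, we have $\phi(s)=1$. On $B=B(x_*-se,\kappa s)$, the function $f_{-s}-\Pi f_{-s}$ equals $f_{-s}$. Scaling the Sobolev–Slobodeckij seminorm on $B$ gives

$$\|f_{-s}-\Pi f_{-s}\|_a\gtrsim\rho^{-\tau}\|f_{-s}\|+|f_{-s}|_{H^\tau(B)}\gtrsim(\rho^{-\tau}+s^{-\tau})\|f_{-s}\|\gtrsim1.$$

Thus $\phi(-s)\le1-c$. By the mean value theorem, $\phi'(\theta)\ge c_1/s$ for some $\theta$. Take $f=f_\theta$ and $b_i=-2a(\partial_if,z)$. Then $b\cdot e=\phi'(\theta)$.

Let $y\in\mathcal C$ with $|y|\le\delta s$. For $j\ne1$, the cutoff $\chi_j$ vanishes on the supports of $f$ and $T_{-y}f$. Hence (4.10) and subadditivity give $D_{z_j}(y)\lesssim|y|$, while (4.3) gives $a(z_j,f-T_{-y}f)=O(|y|)$.

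Since $\chi_1f=f$, identity (4.10) for $j=1$ and Taylor's formula now yield

$$D_{z_1}(y)=2a(f-T_{-y}f,z)+O(|y|)=b\cdot y+O(|y|+|y|^2/s^2).$$

The remainder is $O(\delta|y|/s)$. Also, $U=f-z_1-\sum_{j\ne1}z_j$ implies

$$|D_U(y)^{1/2}-D_{z_1}(y)^{1/2}|\lesssim|y|/s+|y|^{1/2}\lesssim(\delta|y|/s)^{1/2}.$$

Both energies are $O(|y|/s)$, so (4.12) follows. ∎

The next lemma supplies a functional that detects the linear behavior in (4.12) and cancels the singularity of the kernel. It is proved in the supplement. This is the only place where $(d,\tau)\ne(1,1)$ is used.

**Lemma 4.8 (Test measure).** *Suppose $(d,\tau)\ne(1,1)$, and fix an integer $n>2\tau+2$. There is a finitely supported signed measure $\mu$ on $(\mathcal C\cup-\mathcal C)\cap B(0,1)$ that annihilates polynomials of degree less than $n$ and satisfies*

$$\int\operatorname{sgn}(y\cdot e)\,y\,d\mu(y)=e,\qquad\int_{\mathbb R^d}\mu^{\rm c}(k)|k|^{-2\tau}\,dk=0,\tag{4.13}$$

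*where $\mu^{\rm c}(k):=\int\cos(k\cdot y)\,d\mu(y)$.*

**Lemma 4.9 (Boundary error).** *For a sufficiently small fixed $\delta$, the function $f$ of Lemma 4.7 satisfies*

$$\|f-Qf\|_\Omega\gtrsim r^\tau(r/s)^{1/2}\tag{4.14}$$

*whenever $r\le\delta s$ and $(r/\rho)^{2\tau}\le r/s$. If $(d,\tau)=(1,1)$, we require in addition that $t\ge h$.*

*Proof.* The hypotheses imply $r\le\rho\wedge1$. Put $g=Qf$ and $u=U-g$. We first prove

$$[u]^2\gtrsim r/s.\tag{4.15}$$

*The case $t\ge h$.* Let $v=P_tU$. Then $a(U,v)=\|v\|_a^2$, and (4.2) gives $\|v\|_N\lesssim t^\tau\|v\|_a$. Thus $[u]\gtrsim\|P_tU\|_a$ by (4.4).

For small $\delta$ and $\epsilon\le t$, estimates (4.12) and (4.8), the latter with $p=2$, give

$$\frac{c_1\epsilon}{2s}\le D_U(\epsilon e)\le4\|P_tU\|_a^2+C\frac{\epsilon^2}{ts}.$$

Taking $\epsilon$ to be a small fixed multiple of $t$ proves (4.15).

*The case $t<h$.* For $\epsilon\le q$, define $\mathcal M_\epsilon(v):=\int D_v(\epsilon y)\,d\mu(y)$. Since $D_U$ is even, (4.12) and (4.13) give, for small fixed $\delta$,

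$$\mathcal M_\epsilon(U)\ge c_1\epsilon/(2s).\tag{4.16}$$

Let $G$ be the convolution kernel of $L^{-1}$. Write $g=\sum_i\alpha_iG(\cdot-x_i)$, so that $a(g,v)=\sum_i\alpha_iv(x_i)$. Because $\mu$ has total mass zero,

$$\mathcal M_\epsilon(g)=-2\sum_{i,j}\alpha_i\alpha_jG_\epsilon(x_i-x_j),\qquad G_\epsilon(x):=\int G(x-\epsilon y)\,d\mu(y).$$

For the diagonal terms, use (4.13) and $|\mu^{\rm c}(k)|\lesssim1\wedge|k|^n$:

$$|G_\epsilon(0)|=(2\pi)^{-d}\Big|\int\mu^{\rm c}(\epsilon k)\big(m^{-2\tau}-|k|^{-2\tau}\big)dk\Big|\lesssim\rho^{-2}\int\frac{1\wedge|\epsilon k|^n}{|k|^{2\tau+2}}\,dk\lesssim\rho^{-2}\epsilon^{2\tau+2-d}.$$

For the other terms, differentiate the heat-kernel representation

$$G(x)=\frac1{\Gamma(\tau)}\int_0^\infty\theta^{\tau-1}\mathrm e^{-\theta/\rho^2}(4\pi\theta)^{-d/2}\mathrm e^{-|x|^2/(4\theta)}\,d\theta.$$

This gives $|\nabla^nG(x)|\lesssim|x|^{2\tau-d-n}$, uniformly in $\rho$. By Taylor's formula and the vanishing moments,

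$$|G_\epsilon(x_i-x_j)|\lesssim\epsilon^n|x_i-x_j|^{2\tau-d-n}\qquad(i\ne j).$$

Separation and $n>2\tau$ bound each off-diagonal row sum by $C\epsilon^nh^{2\tau-d-n}$. Since $\epsilon\le h\le\rho$, it follows that

$$|\mathcal M_\epsilon(g)|\lesssim(\epsilon/h)^2h^{2\tau-d}|\alpha|^2.\tag{4.17}$$

To bound the coefficients, take $|y|=q$. Then $T_yv_\alpha$ vanishes on $X$, so

$$|\alpha|^2=a(g,v_\alpha-T_yv_\alpha)\le D_g(y)^{1/2}\|v_\alpha\|_a.$$

By (4.6) and (4.8),

$$h^{2\tau-d}|\alpha|^2\lesssim D_g(y)\lesssim h/s+\|u\|_a^2.\tag{4.18}$$

Finally, $|D_U^{1/2}-D_g^{1/2}|\le2\|u\|_a$, and therefore

$$|\mathcal M_\epsilon(U)-\mathcal M_\epsilon(g)|\lesssim(\epsilon/s)^{1/2}\|u\|_a+\|u\|_a^2.$$

Combining this with (4.16)–(4.18) gives

$$\frac\epsilon s\lesssim\Big(\frac\epsilon s\Big)^{1/2}\|u\|_a+\|u\|_a^2+\frac\epsilon h\cdot\frac\epsilon s.$$

Take $\epsilon$ to be a small fixed multiple of $h$ and absorb the last term. Then $\|u\|_a^2\gtrsim h/s$, which proves (4.15).

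*From energy to $L^2$ error.* By hypothesis, $\Theta(r)\le2(r/s)^{1/2}$. Apply (4.4) and (4.9) with $\epsilon=\kappa r$, where $\kappa\le1$:

$$[u]^2\le C(\kappa r)^{-\tau}(r/s)^{1/2}\|u\|_\Omega+C(\kappa r/s)^{1/2}[u].$$

By (4.15), the last term is at most $[u]^2/2$ for a small fixed $\kappa$. Using (4.15) once more gives (4.14). ∎

**Lemma 4.10 (Boundary bias).** *In the bounded case, suppose that $(d,\tau)\ne(1,1)$ or $t\ge h$. If $r\le c_0(\ell\wedge\rho)$, then $\mathcal B^2\gtrsim\mathsf B(r)$.*

*Proof.* Take $\delta\le1/2$ as in Lemma 4.9 and $c_0\le\delta^2$. We first show that

$$\mathcal B^2\gtrsim(r/\rho)^{2\tau}(r/\ell)+(r/\ell)^{2\tau+1}.\tag{4.19}$$

If $(r/\rho)^{2\tau}>r/\ell$, both terms are at most $(r/\rho)^{4\tau}$, because $2\tau+1>2$. Then (4.11) suffices. Otherwise, apply Lemma 4.9 with $s=\delta\ell$ and divide by $\|f\|_{\beta,\ell}\lesssim(\rho\wedge\ell)^\tau$.

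Together, (4.11) and (4.19) prove the lemma unless $\beta=\tau+1/2$. For that value, we construct many nearly orthogonal functions that have nearly the same error, and add them.

Let $\beta=\tau+1/2$, and take $f$ from Lemma 4.7 with $s=\delta(\ell\wedge\rho)$. Lemma 4.9 applies, and $\Theta(\epsilon)\le2(\epsilon/s)^{1/2}$ for $\epsilon\le s$. For such $\epsilon$, let $g_\epsilon$ minimize

$$\|f-g\|_\Omega^2+\epsilon^{2\tau}\|g\|_a^2.$$

Then $Lg_\epsilon=\epsilon^{-2\tau}\mathbf 1_\Omega(f-g_\epsilon)$. With $u=U-g_\epsilon$, this gives

$$\|u\|_a^2+\epsilon^{-2\tau}\|u\|_\Omega^2=a(U,u).$$

By (4.9), the left side is $\lesssim\epsilon/s$. Hence

$$\|f-g_\epsilon\|_\Omega\lesssim\epsilon^\beta s^{-1/2},\qquad\|Lg_\epsilon\|\lesssim\epsilon^{\beta-2\tau}s^{-1/2}.\tag{4.20}$$

Put $J=\lfloor\log_2(s/r)\rfloor$ and $\epsilon_j=2^jr$ for $1\le j\le J$. Let $w_j$ be the extension of $f-g_{\epsilon_j}$ given by Lemma 4.1. Since $|f|_{2\tau}\lesssim s^{-\tau}\le\epsilon_j^{\beta-2\tau}s^{-1/2}$, estimates (4.1) and (4.20) imply

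$$\big\|\epsilon_j^{-\beta}(1+|\epsilon_jk|^{2\tau})\widehat w_j\big\|^2\lesssim1/s.$$

Because $0<\beta<2\tau$,

$$\sup_k\sum_j\frac{|\epsilon_jk|^{2\beta}}{(1+|\epsilon_jk|^{2\tau})^2}\lesssim1.$$

For $w=\sum_jw_j$, pointwise Cauchy–Schwarz therefore gives $|w|_\beta^2\lesssim J/s$. Also $\|w\|\lesssim s^{\beta-1/2}$. Thus

$$\|w\|_{\beta,\ell}\lesssim\ell^\beta(J/s)^{1/2}.$$

On $\overline\Omega$ we have $w=Jf-\sum_jg_{\epsilon_j}$. Apply (4.14) to $f$, and (4.5) and (4.20) to each $g_{\epsilon_j}$:

$$\|w-Qw\|_\Omega\ge s^{-1/2}\Big(cJr^\beta-C\sum_jr^{2\tau}\epsilon_j^{\beta-2\tau}\Big)\ge(cJ-C')\,r^\beta s^{-1/2}.$$

Decrease $c_0$ so that $cJ\ge2C'$. It follows that $\mathcal B^2\gtrsim J(r/\ell)^{2\beta}$.

Estimate (4.19) also gives $\mathcal B^2\gtrsim(\ell/\rho)^{2\tau}(r/\ell)^{2\beta}$. Since $\log(\mathrm e+\ell/r)\lesssim J+(\ell/\rho)^{2\tau}$, we conclude that $\mathcal B^2\gtrsim\omega(r/\ell)$. ∎

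*Proof of Theorem 3.1.* Lemma 4.3 gives the variance. Lemma 4.5 bounds the bias above. Estimate (4.11) and Lemma 4.10 bound it below in the periodic and bounded cases, respectively. Lemma 4.6 covers $r>c_0(\ell\wedge\rho)$. ∎

**Remark 4.11 (The exception).** Let $d=\tau=1$, $\Omega=(0,1)$, $0,1\in X$, and $\lambda=0$. For $F\in H^2(\mathbb R)$, the function $v=\mathbf 1_\Omega(F-QF)$ lies in $H^1(\mathbb R)$ and vanishes on $X$. The form $a$ is local, so

$$\|v\|_a^2=a(F-QF,v)=a(F,v)\le\|LF\|\,\|v\|.$$

Since $\|v\|\lesssim h\|v\|_a$, the error bound in (4.5) holds without any support condition. The periodic argument in Lemma 4.5, together with (4.11), then shows that the bias follows the periodic formula. For $\beta=2$ and $\rho=\ell$, the squared bias is of order $A^2(h/\ell)^4$, whereas (3.1) would give $A^2(h/\ell)^3$.

### 4.5. Proof of the oracle theorem and its consequences

*Proof of Theorem 3.2.* We have $\sigma^2/(Nr^d)=A^2/\mathsf I_r$, and $\mathsf B(r)\gtrsim1$ for $r>c_0(\ell\wedge\rho)$. Theorem 3.1 therefore gives

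$$R_\rho^{\rm or}\asymp A^2\Big[1\wedge\inf_{r\ge h}\big\{\mathsf B(r)+\mathsf I_r^{-1}\big\}\Big].\tag{4.21}$$

If $\sigma=0$, the infimum is attained at $r=h$.

Otherwise, let $B_i$ be the summands of $\mathsf B$, and define $r_i$ by $B_i(r_i)=\mathsf I_{r_i}^{-1}$. Each $B_i$ increases, while $\mathsf I_r^{-1}$ decreases. The infimum is thus at least

$$\max_i\max\{B_i(h),\,\mathsf I_{r_i}^{-1}\}.$$

At $r_\star:=h\vee\min_ir_i$, every term in the infimum is at most this maximum.

The values $B_i(h)$ are the geometric terms. For $B_i(r)=(r/s)^p$, the balance gives $\mathsf I_{r_i}^{-1}=\mathsf I_s^{-p/(p+d)}$. In the logarithmic case, $x=r_i/\ell$ solves

$$x^{2\bar\beta+d}\log(\mathrm e+1/x)=\mathsf I_\ell^{-1}.$$

Then $\log(\mathrm e+1/x)\asymp\log(\mathrm e+\mathsf I_\ell)$, and $\mathsf I_{r_i}^{-1}=\mathsf I_\ell^{-1}x^{-d}\asymp\mathsf S_\ell$. ∎

*Proof of Corollary 3.3.* Theorem 3.2, applied with kernel order $\beta+1$ and $\rho=\ell$, gives $R^\star\lesssim A^2x_\star^{2\beta}$.

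For the converse, put $\epsilon=c\ell x_\star$, and take $\nu\asymp\epsilon^{-d}$ disjoint bumps $\varphi_j$ at scale $\epsilon$ in $\Omega$. Keep those whose supports contain at most $2N/\nu$ design points. At least half remain. The functions $\theta\sum_j\pm\varphi_j$ lie in the target class when $\theta^2=c'A^2(\epsilon/\ell)^{2\beta}/\nu$.

If $x_\star\le h/\ell$ and $c$ is small, then $2N/\nu<1$, so all these functions give the same data law. Otherwise, $x_\star\le\mathsf I_\ell^{-1/(2\beta+d)}$. Changing one sign then costs Kullback–Leibler divergence

$$\lesssim N\theta^2/\sigma^2\lesssim\mathsf I_\ell(\epsilon/\ell)^{2\beta+d}\le c^{2\beta+d}.$$

For small $c$, each sign is therefore misidentified with probability bounded below. Assouad's lemma [16, Ch. 2] gives $R^\star\gtrsim\nu\theta^2\asymp A^2x_\star^{2\beta}$.

Now let $x_\star\to0$. The choice $r=\ell x_\star$ satisfies $r\ge h$ and $\mathsf I_r^{-1}\le x_\star^{2\beta}$. Conversely, $r\ge h$ and $\mathsf I_r^{-1}\lesssim x_\star^{2\beta}$ force $r\gtrsim\ell x_\star$. By (4.21), minimax order is equivalent to $\mathsf B(\ell x_\star)\lesssim x_\star^{2\beta}$. Checking each summand gives the stated conditions. ∎

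*Proof of Proposition 3.4.* Lemma 4.1 requires only (3.3). Separation and $N\asymp h^{-d}$ enter the proof of Theorem 3.1 only in the branches $t<h$ of Lemmas 4.3, 4.6, and 4.9. This proves the first assertion.

The variance lower bound in Lemma 4.3 uses neither property, for any $t$. Under the additional hypotheses, every $t<h$ therefore satisfies

$$R(\lambda)\gtrsim\frac{\sigma^2}{Nh^d}\gtrsim A^2\mathsf B(h)+\frac{\sigma^2}{Nh^d}.$$

Thus (4.21) remains valid. ∎

*Proof of Proposition 3.5.* The matrices $S_\lambda$ are symmetric, commute, lie between $0$ and $I$, and are totally ordered. For any such finite family under Gaussian noise, Kneip's theorem [9], in the form [2, (1.5)–(1.6)], implies

$$\mathbb E\|S_{\widehat\lambda}Y-f\|_N^2\le C\Big(\min_{\lambda\in\Lambda}\mathbb E\|S_\lambda Y-f\|_N^2+\sigma^2/N\Big)$$

with an absolute constant $C$.

If $r_\star\le c_0(\ell\wedge\rho)$, take the grid point with $t\in(r_\star/2,r_\star]$. The empirical bounds in Lemmas 4.3 and 4.5 show that the minimum is $\lesssim R_\rho^{\rm or}$. Otherwise, $R_\rho^{\rm or}\asymp A^2$, and $\lambda=\infty$ suffices by (4.2). Also $\sigma^2/N\le A^2/\mathsf I_\ell\lesssim R_\rho^{\rm or}$.

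Let $Q_0$ be the interpolation map. Every fit $\widehat f$ lies in the span of the kernel translates, so $Q_0\widehat f=\widehat f$. By (4.7) and Lemma 4.5,

$$\|\widehat f-f\|_\Omega\le\|Q_0(\widehat f-f)\|_\Omega+\|Q_0f-f\|_\Omega\lesssim\|\widehat f-f\|_N+A\,\mathsf B(h)^{1/2}.$$

Since $A^2\mathsf B(h)\lesssim R_\rho^{\rm or}$, the result follows. ∎

## 5. Discussion

**Interaction of the lengthscales.** The separation of target and kernel effects in (1.1) depends on the absence of a boundary. On a bounded domain with $1<\beta<\tau+1/2$, the mixed term decides how short a kernel may be. For $\beta\ge\tau+1/2$, no choice of lengthscale and ridge attains minimax order as $x_\star\to0$, apart from the exceptional case.

**Scope.** The constants depend on the domain and are not uniform as $\beta$ approaches $\tau+1/2$. For $d=\tau=1$ and $t<h$, we prove only that the bias lies between the periodic and bounded formulas. Without separation, the full fixed-ridge formula is proved only for $t\ge h$. Designs refined toward the boundary are not covered, and the surface spline results in [4] suggest that they behave differently. Proposition 3.5 assumes that $\sigma$ is known. We report no numerical experiments.

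**Main takeaway.** In exact arithmetic, a kernel with $\rho\ge\ell$ and $\tau>\beta-1/2$ attains minimax order on every bounded Lipschitz domain. Formula (3.2) gives the cost of choosing a shorter or rougher one.

# Supplementary Materials

## SM1. Proofs of auxiliary estimates

In the bounded case, split $u=u'+u''$ into frequencies $|k|\le1$ and $|k|>1$. Then $\|u''\|_{H^p}\lesssim|u|_p$. For a fixed ball $B\supset\Omega$ and an integer $j\ge p$, the generalized Poincaré inequality gives

$$\|u'\|_{H^j(B)}\lesssim\|\nabla^ju'\|+\|u'\|_\Omega\lesssim|u|_p+\|u\|_\Omega.\tag{S.1}$$

Consequently, for fixed $\chi\in C_c^\infty$,

$$\|\chi u\|_{H^p}\lesssim|u|_p+\|u\|_\Omega.\tag{S.2}$$

*Proof of Lemma 4.1.* On the torus, take $\tilde u=u$. In the bounded case, apply Stein's operator [15, Ch. VI] to $u|_\Omega$. This single operator extends $H^j(\Omega)$ boundedly to $H^j(\mathbb R^d)$ for every integer $j\ge0$. By interpolation, $u\mapsto\tilde u$ is bounded on $H^p(\mathbb R^d)$. Apply it to $\chi u$, with $\chi=1$ on $\Omega$, and use (S.2). This proves (4.1).

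For the first inequality in (4.2), tile $M$ by congruent cubes of diameter comparable to, and at most, $h$. By (3.3), each contains $\lesssim Nh^d$ design points. Summing the scaled Sobolev embedding over the cubes gives the claim.

For the second, we use the sampling inequality of [1, Thm. 4.1]. It states that, on a bounded Lipschitz domain, for $p>d/2$ and any finite $X'\subset\overline\Omega$ with sufficiently small fill distance $h'$,

$$\|u\|_\Omega\lesssim(h')^p\|u\|_{H^p(\Omega)}+(h')^{d/2}\Big(\sum_{x\in X'}u(x)^2\Big)^{1/2}.$$

Take a maximal $3h$-separated subset of $\overline\Omega$. In the closed $h$-ball about each of its points, select a design point minimizing $|u|$. The selected set $X'$ has fill distance at most $4h$. By (3.3), $h^d\sum_{X'}u^2\lesssim\|u\|_N^2$. Now use (S.2) and absorb $h^p\|u\|_\Omega$. On the torus, apply the same sampling inequality on the unit cube. ∎

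*Proof of Lemma 4.2.* It suffices to treat $\chi\in C_c^\infty$. The first bound follows from (S.2). Put $\mathcal K(u,v)=a(\chi u,v)-a(u,\chi v)$, so that

$$\mathcal K(u,v)=(2\pi)^{-d/2}\iint\widehat\chi(k-k')\big(m(k)^{2\tau}-m(k')^{2\tau}\big)\widehat u(k')\overline{\widehat v(k)}\,dk\,dk'.$$

Let $\bar m=m\vee1$. Both $m$ and $\bar m$ are 1-Lipschitz, so $\bar m(k)\le(1+|k-k'|)\bar m(k')$. Since $2\tau>1$, the mean value theorem gives

$$|m(k)^{2\tau}-m(k')^{2\tau}|\lesssim(1+|k-k'|)^{\tau+1}\,\bar m(k)^{\tau-1}\bar m(k')^\tau.$$

Also $|\widehat v|\le|y|\,\bar m|\widehat w|$. Young's inequality yields

$$|\mathcal K(u,w-T_yw)|\lesssim|y|\,\|\bar m^\tau\widehat u\|\,\|\bar m^\tau\widehat w\|.$$

This proves (4.3) when $\rho\le1$. When $\rho>1$, it handles the pair $(u'',w'')$, and the pairs $(u,w')$ and $(u',w'')$ remain.

For $(u,w')$, estimate (S.1) gives $\|w'-T_yw'\|_*\lesssim|y|\|w\|_*$. Combine this with $|\mathcal K(u,v)|\lesssim\|u\|_*\|v\|_*$, which follows from the first bound in (4.3).

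For $(u',w'')$, write $\mathcal K(u',v)=\langle\Psi,v\rangle$, where $\Psi=L(\chi u')-\chi Lu'$. Since $\rho>1$, estimate (S.1) and the frequency support of $u'$ give $\|\nabla\Psi\|\lesssim\|u\|_*$. Hence

$$|\langle\Psi,w''-T_yw''\rangle|\le|y|\,\|\nabla\Psi\|\,\|w''\|\lesssim|y|\,\|u\|_*\|w\|_*.\qquad∎$$

## SM2. The test measure

*Proof of Lemma 4.8.* Let $\Phi(y)=|y|^{2\tau-d}\log|y|$ if $2\tau-d$ is an even integer, and $\Phi(y)=|y|^{2\tau-d}$ otherwise. We claim that the $d$ functions $\operatorname{sgn}(y\cdot e)y_i$ are linearly independent modulo $\Phi$ and polynomials on the truncated double cone.

Suppose that $\operatorname{sgn}(y\cdot e)\,b\cdot y=P(y)+c\Phi(y)$ there, with $P$ a polynomial. For a unit vector $v\in\mathcal C$ and $0<|\theta|<1$, this reads

$$|\theta|\,b\cdot v=P(\theta v)+c\Phi(\theta v).$$

If $2\tau-d\ne1$, the function $|\theta|$ is independent of the functions on the right. Then $b\cdot v=0$ for every such $v$, so $b=0$. If $2\tau-d=1$, then $b\cdot v=c$ for every such $v$. In this case $d\ge2$ by hypothesis, and a linear function that is constant on an open subset of the sphere is zero. The claim follows.

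Point evaluations span the dual of any finite-dimensional space of functions. Hence some finitely supported $\mu$ annihilates $\Phi$ and all polynomials of degree less than $n$, and satisfies the first identity in (4.13).

The second integral in (4.13) converges absolutely, since $|\mu^{\rm c}(k)|\lesssim1\wedge|k|^n$. Let $\varsigma(R)$ be the mean of $\cos(Rv_1)$ over unit vectors $v$, and set

$$W(x)=\int_x^\infty\varsigma(R)R^{d-1-2\tau}\,dR.$$

In polar coordinates, that integral is a constant multiple of

$$\lim_{\eta\downarrow0}\int|y|^{2\tau-d}\,W(\eta|y|)\,d\mu(y).$$

The function $\varsigma$ is even and analytic. Therefore, as $x\downarrow0$,

$$W(x)=c+c'\log x+\sum_{0\le2j<2\tau-d}c_jx^{2j+d-2\tau}+o(1),$$

where $c'=0$ unless $2\tau-d$ is an even integer. After substitution, each displayed term other than the remainder is a combination of $\Phi$ and a polynomial in $y$ of degree less than $n$. The measure $\mu$ annihilates all of them, so the limit is zero. ∎
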